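# Minimax Regret for Optimizing Multivariate Return Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret of episodic reinforcement learning when the return is vector-valued and the objective is a functional of its distribution. The objective is only assumed to have a modulus of continuity in an integral probability metric. For every such metric on a finite set of returns, and every number of episodes $K$, we give upper and lower bounds that match up to logarithmic factors. With $S$ states, $A$ actions, horizon $H$ and stochastic rewards, the regret per episode for Lipschitz objectives equals the worst-case error of an empirical distribution built from $K/(SAH)$ samples. With deterministic rewards, the same rate formula holds after truncating a fat-shattering dimension at $S$. For Wasserstein-Lipschitz objectives in dimension $d\ge2$, the regret is $(SAH)^{1/d}K^{1-1/d}$ with stochastic rewards, and $S^{1-1/d}\sqrt{AHK}$ with deterministic rewards and large $K$. For kernel and Kolmogorov metrics it is $\sqrt{SAHK}$ in every fixed dimension.

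**Keywords:** reinforcement learning, distributional reinforcement learning, minimax regret, integral probability metrics, chaining

## 1 Introduction

The minimax regret of episodic reinforcement learning (RL) is known when the objective is the expected return. For returns in $[0,1]$ and step-dependent dynamics, it is $\sqrt{SAHK}$ up to logarithmic factors (Azar et al., 2017; Domingues et al., 2021; Zhang et al., 2024). Many objectives, however, depend on the whole distribution of the return. The return may also have several coordinates, such as the gains of different users or the amounts of different resources consumed. We may want to control the lower tail of the worst coordinate, or to bring the joint distribution close to a target.

Much less is known about these objectives. For scalar returns, Bastani et al. (2022) gave a regret bound for weighted quantiles with two extra factors of $\sqrt S$, and left their removal open. Chen et al. (2024) obtained $\sqrt K$ regret for general Lipschitz risk measures, at a cost that depends on the entire model class. For vector-valued returns, we are not aware of a result that identifies even the optimal exponent of $K$.

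One difficulty is that a general objective has no Bellman equation. Expected utilities do have one, once the state is augmented with the accumulated reward. But matching a distribution involves many utilities at once, and a union bound over all of them gives the wrong rate. Moreover, the policies that are optimal for individual utilities may all be poor for the objective, even when a mixture of them is optimal.

We show that both difficulties can be overcome at a logarithmic cost. The resulting regret depends on the objective only through its modulus of continuity and the metric in which continuity is measured. It is optimal for every such metric.

### 1.1 Paper Summary and Contributions

1. We characterize the minimax regret for every integral probability metric on a finite set of returns and every concave modulus of continuity (Theorem 4). The result covers both stochastic and deterministic rewards, and holds for all $K$.
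2. We give an algorithm that attains the upper bound (Theorem 6). Its analysis rests on:
   - a chaining lemma for optimal value functions that loses no factor of the horizon;
   - a way to find a good mixture of policies by simulating episodes from stored transitions.
3. We compute the rates for Wasserstein, Kolmogorov, kernel and total variation metrics. For Wasserstein-Lipschitz objectives, the risk-neutral rate is attainable exactly when $d\le2$. In higher dimensions, an extra factor $S^{1/2-1/d}$ is necessary for large $K$, even with known deterministic rewards.

### 1.2 Paper Outline

Section 2 fixes notation and Section 3 states the problem. Section 4 presents the main results, the algorithm, an overview of the analysis and the related work. Section 5 contains the applications and Section 6 concludes. Appendix A analyzes the algorithm, Appendix B proves the lower bound, and Appendix C proves the remaining statements. Appendix D collects the rates.

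## 2 Preliminaries

We write $[n]\doteq\{1,\dots,n\}$, $\Delta(E)$ for the distributions on $E$, $\nu f\doteq\int f\,\mathrm d\nu$, and $\|\cdot\|$ for the supremum norm. The symbols $\lesssim$ and $\gtrsim$ hide universal constants only.

We consider a Markov decision process (MDP) with $S$ states, $A$ actions, horizon $H$ and a fixed initial state $s_1$. A *triple* $x=(h,s,a)$ consists of a step, a state and an action. There are $X\doteq SAH$ triples. At $x$, the agent observes an *outcome* $(r_h,s_{h+1})$, with $r_h\in\mathbb R^d$, drawn from an unknown distribution $P_x$. Rewards are *deterministic* if $r_h$ is a function of $x$. In that case each $P_x$ has at most $S$ support points.

A policy may use the history of the episode and internal randomness. In particular, it may be a *mixture*, which draws one of finitely many policies at the start of the episode. We write $o^\pi(x)$ for the probability that $\pi$ visits $x$.

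Following Ávila Pires et al. (2025), we call the accumulated reward the *stock*. It takes values in a finite set $\mathcal C\subset\mathbb R^d$ containing $0$, and evolves as
$$c_1=0,\qquad c_{h+1}=c_h\oplus r_h,$$
for a known measurable map $\oplus:\mathcal C\times\mathbb R^d\to\mathcal C$. We write $\eta^\pi$ for the distribution of $c_{H+1}$ under $\pi$.

An MDP is *$\mathcal C$-valued* if, under every policy, all partial sums of rewards lie in $\mathcal C$ almost surely. For these MDPs we let $c\oplus r=c+r$ whenever the sum is in $\mathcal C$, so $\eta^\pi$ is the return distribution. Our upper bounds hold for any $\oplus$, which lets us treat continuous rewards by rounding.

To express optimism, we add an absorbing *escape state* $\top$ to the augmented states $z=(s,c)$. A *model* $Q$ assigns to each triple a distribution over outcomes and $\top$. The true model $P$ never escapes. For a function $W$ of the augmented state, $QW$ and $\mathrm{Var}_QW$ denote the mean and variance of $W$ at the next augmented state. Inside $\mathbb E\sum_h$, these are evaluated along the trajectory, and functions of the triple count as zero after an escape.

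Given a payoff $g:\mathcal C\cup\{\top\}\to\mathbb R$, define
$$V^{Q,g}_{H+1}(s,c)\doteq g(c),\qquad V^{Q,g}_{H+1}(\top)\doteq g(\top),\qquad V^{Q,g}_h\doteq\max_a QV^{Q,g}_{h+1}.$$
A *greedy* policy selects a maximizing action by a fixed rule. Backward induction gives $\|V^{Q,g}_h-V^{Q,g'}_h\|\le\|g-g'\|$.

Let $V=V^{Q',g}$ and $\mathrm{gap}_h\doteq V_h-Q'V_{h+1}\ge0$. If any policy is run in a model $Q$ from $z_1=(s_1,0)$, telescoping gives
$$V_1(z_1)-\mathbb E g=\mathbb E\sum_h\mathrm{gap}_h+\mathbb E\sum_h(Q'-Q)V_{h+1},\tag{1}$$
where $\mathbb Eg$ is the expected final payoff. Taking $Q=Q'$ shows that the greedy policy is optimal among all policies. This is the stock-augmented dynamic programming principle (Bäuerle and Ott, 2011; Bäuerle and Rieder, 2014; for vector-valued stock, Ávila Pires et al., 2025).

## 3 Online Optimization of Return Distributions

### 3.1 Problem Formulation

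**Definition 1 (Utility Class).** A *utility class* is a compact convex set $\mathcal F$ of functions $\mathcal C\to\mathbb R$ such that $\mathcal F=-\mathcal F$, $f(0)=0$ for all $f\in\mathcal F$, and $\max_{f\in\mathcal F}\|f\|=1$. Its integral probability metric (Müller, 1997) is
$$\|\nu-\nu'\|_{\mathcal F}\doteq\max_{f\in\mathcal F}(\nu f-\nu'f).$$

These conditions only fix the scale. Subtracting $f(0)$ from each function and taking the closed symmetric convex hull leave the metric unchanged.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. An objective $\rho:\Delta(\mathcal C)\to\mathbb R$ *has modulus $\omega$* if
$$|\rho(\nu)-\rho(\nu')|\le\omega(\|\nu-\nu'\|_{\mathcal F})\quad\text{for all }\nu,\nu'.$$
We do not assume that $\rho$ is convex, concave or monotone.

The learner knows $\rho$ and selects a policy $\pi^{(k)}$ before each episode $k\in[K]$. With $\rho^*\doteq\sup_\pi\rho(\eta^\pi)$, its regret is
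$$\mathrm{Reg}\doteq\sum_{k=1}^K\big(\rho^*-\rho(\eta^{\pi^{(k)}})\big).$$

**Definition 2 (Minimax Regret).** Let
$$\mathfrak R_\infty\doteq\sup_{\rho}\ \inf_{\text{learner}}\ \sup_{\text{MDP}}\ \mathbb E\,\mathrm{Reg},$$
where $\rho$ ranges over objectives with modulus $\omega$, and the MDP ranges over $\mathcal C$-valued MDPs with the given $S,A,H$. Let $\mathfrak R_S$ be the same quantity restricted to MDPs with deterministic rewards.

The subscript $m\in\{\infty,S\}$ bounds the support size of each $P_x$.

### 3.2 Example: Wasserstein-Lipschitz Objectives

Let $\mathcal C$ be a regular grid in $[0,1]^d$, and let $\mathcal F$ contain the functions that vanish at $0$ and are $1$-Lipschitz for the $\ell_\infty$ norm. Then $\|\cdot\|_{\mathcal F}$ is the $1$-Wasserstein distance $W_1$. Lipschitz objectives include:

- matching a target distribution $\bar\nu$, with $\rho(\nu)=-W_1(\nu,\bar\nu)$;
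- the conditional value-at-risk of the smallest coordinate of the return;
- any maximum or minimum of expected utilities from $\mathcal F$.

## 4 Minimax Regret

### 4.1 Characterization

Points $y_1,\dots,y_D\in\mathcal C$ are *$\gamma$-shattered* by $\mathcal F$ if there are thresholds $t_1,\dots,t_D$ with the following property. For every $\sigma\in\{\pm1\}^D$, some $f\in\mathcal F$ satisfies $\sigma_i(f(y_i)-t_i)\ge\gamma$ for all $i$. The largest such $D$ is the fat-shattering dimension $\mathrm{fat}_\gamma$.

**Definition 3 (Rate).** For $n>0$ and $m\in\mathbb N\cup\{\infty\}$, let
$$\theta_m(n)\doteq\sup_{0<\gamma\le1}\ \gamma\sqrt{\frac{\min\{\mathrm{fat}_\gamma,\,m,\,n\}}{n}}.$$

Since $\mathrm{fat}_1\ge1$, we have $\theta_m(n)\ge\min\{1,n^{-1/2}\}$.

**Theorem 4 (Minimax Regret).** *Let $m\in\{\infty,S\}$ and $\Lambda\doteq\log(2|\mathcal C|XK)$. For every utility class, every modulus $\omega$ and every $K\in\mathbb N$,*
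$$\mathfrak R_m\ \lesssim\ \Lambda^5\,K\,\omega\!\left(\theta_m\!\left(\frac K{SAH}\right)\right).$$
*If $S\ge8$, $A\ge2$ and $H\ge2\log_2S$, then also*
$$\mathfrak R_m\ \gtrsim\ K\,\omega\!\left(\theta_m\!\left(\frac K{SAH}\right)\right).$$
*For $m=S$, the lower bound holds even if the reward function is known.*

The rate $\theta_\infty$ has a standard interpretation, which we prove in Appendix C for completeness.

**Proposition 5.** *Let $\hat\nu_n$ be the empirical distribution of $n$ independent samples from $\nu$. Then*
$$\theta_\infty(n)\ \lesssim\ \sup_{\nu\in\Delta(\mathcal C)}\mathbb E\|\hat\nu_n-\nu\|_{\mathcal F}\ \lesssim\ \log^2(2|\mathcal C|n)\,\theta_\infty(n).$$

*Comparison to distribution estimation.* For Lipschitz objectives and stochastic rewards, the regret per episode is the error of estimating one distribution from $K/(SAH)$ samples. Exploration, planning and the shape of the objective contribute only logarithmic factors.

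*Comparison to classic regret bounds.* If $\mathcal F$ consists of the multiples of one function, then $\mathrm{fat}_\gamma=1$. With $\omega(t)=t$, we recover the rate $\min\{K,\sqrt{SAHK}\}$.

*Scope.* The lower bound is a worst case over objectives with a given modulus, and particular objectives may be easier. The upper bound is statistical. We do not claim that the algorithm runs in polynomial time.

### 4.2 Algorithm

The inputs are $K$, a confidence level $\delta\in(0,1]$, a resolution $\varepsilon=2^{-J}$ with $J\ge1$, and a bound $m\in\mathbb N\cup\{\infty\}$ on the support sizes of the $P_x$.

*Covers.* Let $\mathcal F_0\doteq\{0\}$. For $j\in[J]$, let $\mathcal F_j\subset\mathcal F$ be a smallest $2^{-j}$-cover of $\mathcal F$ in the supremum norm. The sizes $N_j\doteq|\mathcal F_j|$ are nondecreasing. Assign to each element of $\mathcal F_j$ a parent in $\mathcal F_{j-1}$ within distance $2^{1-j}$. Each $f\in\mathcal F_J$ then has ancestors $f=f^J,f^{J-1},\dots,f^0=0$.

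Let $\mathcal U_j$ be the set of differences between elements of $\mathcal F_j$ and their parents. Let $\bar m\doteq m\log(K+1)$, and let $j_0$ be the largest $j\le J$ with $\log N_j\le\bar m$. We collect the levels beyond $j_0$ in
$$\mathcal U\doteq\{f-f^{j_0}:f\in\mathcal F_J\}.$$
All these sets lie in $2\mathcal F$. Elements of $\mathcal U_j$ have norm at most $2^{1-j}$, and elements of $\mathcal U$ have norm at most $2^{1-j_0}$. If $m=\infty$, then $j_0=J$ and $\mathcal U=\{0\}$.

*Parameters.* Let
$$L\doteq\Big\lceil\log\frac{10XK}{\delta\varepsilon}\Big\rceil,\qquad \Gamma\doteq L+\log|\mathcal C|+\max_{j\in[J]}4^{-j}\min\{\log N_j,\bar m\},$$
$$B\doteq\frac{512J\Gamma}{\varepsilon},\qquad\beta_j\doteq8\cdot2^{-j},\qquad\lambda_j\doteq\frac{\varepsilon}{2\beta_j^2}=\frac{4^j\varepsilon}{128}.$$
Note that $\lambda_j\beta_j\le1/16$ for $0\le j\le J$.

*Batches.* The algorithm plays two kinds of episodes. *Model episodes* supply data for planning. *Reserve episodes* supply outcomes that are stored at their triples and used at most once, in simulated episodes that we call *rehearsals*. Let $n_b(x)$ be the number of visits to $x$ in model episodes before batch $b$. Until $K$ episodes have been played, batch $b=1,2,\dots$ proceeds as follows.

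1. **Plan.** Round $n_b(x)$ down to a power of two $\bar n_b(x)$, keeping zero as zero. Let $\hat P_{x,n}$ be the empirical distribution of the first $n$ outcomes at $x$ in model episodes. The optimistic model is
$$\tilde P_x\doteq\frac{n\hat P_{x,n}+B\delta_\top}{n+B},\qquad n=\bar n_b(x).$$
For $f\in\mathcal F$, let $f_\top$ be the payoff equal to $f$ on $\mathcal C$ and to $8$ at $\top$. Let $\tilde U(\pi,f)$ be its expectation under $\pi$ in $\tilde P$. For $f\in\mathcal F_J$, let $\pi^f$ be the greedy policy for $f_\top$ in $\tilde P$, and let $\tilde V^f\doteq\tilde U(\pi^f,f)$.

2. **Select a target.** Let $\nu=\nu_b$ maximize $\rho$ over
$$\mathcal N_b\doteq\{\nu\in\Delta(\mathcal C):\ \nu f\le\tilde V^f+26J\varepsilon\ \text{ for all }f\in\mathcal F_J\}.$$
If this set is empty, choose $\nu_b$ arbitrarily.

3. **Rehearse.** Set the quota $q_b(x)\doteq\max\{n_b(x)-2L,0\}$. If some triple has received fewer than $q_b(x)$ reserve outcomes in total, abort and play arbitrarily from then on. Otherwise, repeat the following for $t=1,2,\dots$

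   (a) For $j\in[j_0]$, let $\bar u_{j,t}$ be the average of $u\in\mathcal U_j$ with weights proportional to $\exp\big(\lambda_j\sum_{i<t}(\nu u-u(G_i))\big)$. For $u\in\mathrm{conv}\,\mathcal U$, let
   $$\psi_{t,u}\doteq\frac1{2J}\Big(u+\sum_{j\in[j_0]}\bar u_{j,t}\Big).$$
   This lies in $\mathcal F$, because at most $J$ terms are nonzero and each lies in $2\mathcal F$.

   (b) Let $\mathcal G_t$ contain the $f\in\mathcal F_J$ that are within $\varepsilon$ of $\psi_{t,u}$ for some $u\in\mathrm{conv}\,\mathcal U$. Let $\pi_t$ be a mixture of $\{\pi^f:f\in\mathcal G_t\}$ that minimizes
   $$\max_{u\in\mathcal U}\big(\nu\psi_{t,u}-\tilde U(\pi_t,\psi_{t,u})\big).$$

   (c) Simulate an episode of $\pi_t$, using the oldest unused reserve outcome at each triple. If it reaches a triple $x$ where $q_b(x)$ outcomes have already been used, counting all batches, set $T_b\doteq t$ and go to Step 4. Otherwise, let $G_t$ be its final stock.

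4. **Play.** Let $\bar\pi_b$ be the uniform mixture of $\pi_1,\dots,\pi_{T_b}$. Play it for $8T_b$ model episodes and then $32T_b$ reserve episodes.

**Theorem 6 (Guarantee for the Algorithm).** *Suppose that $\rho$ is continuous and each $P_x$ has at most $m$ support points. Let $\nu^{(k)}$ be the target in use during episode $k$. With probability at least $1-\delta$, the algorithm does not abort, $\rho(\nu^{(k)})\ge\rho^*$ for all $k$, and*
$$\sum_{k=1}^K\big\|\nu^{(k)}-\eta^{\pi^{(k)}}\big\|_{\mathcal F}\ \lesssim\ L^2K\varepsilon+\frac{L^3\,SAH\,\Gamma}{\varepsilon}.$$

*The entropy is weighted by scale.* A union bound over the finest cover would put $\log N_J$ in place of $\Gamma$. The weights $4^{-j}$ are what allow the bound to match the lower bound.

*Why rehearse.* Suppose that two actions pay $0$ and $1$, and the objective is to bring the mean close to $1/2$. Both deterministic policies have regret $1/2$, while their even mixture is optimal. Thus the policies $\pi_t$ may be too costly to try in the environment, and we only play their mixture.

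### 4.3 Analysis Overview

Fix a model $Q'$ and $f\in\mathcal F_J$. Let $g_{-1}\doteq0$ and $g_j\doteq f^j_\top$. The *level-$j$ increments of $Q'$* are
$$\Delta^j_h\doteq V^{Q',g_j}_h-V^{Q',g_{j-1}}_h,\qquad0\le j\le J.$$
They depend on $f$ only through $f^j$. We have $0\le\Delta_h^0\le8$. For $j\ge1$, we have $\|\Delta^j_h\|\le2^{1-j}$ and $\Delta^j_h(\top)=0$. In particular, $\|\Delta^j_h\|\le\beta_j$.

An increment is not the value function of a policy, so its variances along a trajectory could sum to $H\beta_j^2$. The next lemma avoids this factor of $H$. The reason is that a policy that is greedy for $f$ is nearly optimal for every ancestor of $f$.

**Lemma 7 (Chaining Optimal Values).** *Run the greedy policy for $(Q',g_J)$ in a model $Q$. Then*
$$V^{Q',g_J}_1(z_1)-\mathbb Eg_J=\sum_{j=0}^J\mathbb E\sum_h(Q'-Q)\Delta^j_{h+1}.\tag{2}$$
*Let $e_j\doteq\mathbb E\sum_h|(Q'-Q)\Delta^j_{h+1}|$ and $i\in\{0,1\}$. Suppose that, for all $j\ge i$ and at every triple $x$ and stock,*
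$$|(Q'-Q)\Delta^j_{h+1}|\le\lambda_j\mathrm{Var}_Q\Delta^j_{h+1}+w_j(x).$$
*Then, with $x_h$ denoting the triple visited at step $h$,*
$$\sum_{j\ge i}e_j\le26J\varepsilon+2\,\mathbb E\sum_h\sum_{j\ge i}w_j(x_h).$$

*Proof.* Let $\mathrm{gap}^j$ be the gap for the payoff $g_j$ in $Q'$, and let $a_j\doteq\mathbb E\sum_h\mathrm{gap}^j_h$. The policy is greedy, so $a_J=0$, and (2) follows from (1).

Subtracting the instances of (1) for $g_j$ and $g_{j-1}$ gives $a_{j-1}-a_j\le2\beta_j+e_j$. Summing over levels,
$$a_j\le2\beta_j+\sum_{l>j}e_l,\qquad a_{j-1}\le4\beta_j+\sum_{l\ge j}e_l.$$

For any functions with $\|W_h\|\le\beta$, telescoping the squares gives
$$\mathbb E\sum_h\mathrm{Var}_QW_{h+1}\le\beta^2+\mathbb E\sum_h\big(W_h^2-(QW_{h+1})^2\big)\le\beta^2+2\beta\,\mathbb E\sum_h|W_h-QW_{h+1}|.\tag{3}$$
For the increments, we have
$$\Delta^j_h-Q\Delta^j_{h+1}=\mathrm{gap}^j_h-\mathrm{gap}^{j-1}_h+(Q'-Q)\Delta^j_{h+1}.$$
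Gaps are nonnegative, so (3) yields
$$\mathbb E\sum_h\mathrm{Var}_Q\Delta^j_{h+1}\le\beta_j^2+2\beta_j(a_j+a_{j-1}+e_j)\le13\beta_j^2+4\beta_j\sum_{l\ge j}e_l.$$

Insert this in the hypothesis and sum over $j\ge i$. Since $\lambda_j\beta_j^2=\varepsilon/2$ and $\sum_{j=0}^J4\lambda_j\beta_j\le1/2$,
$$\sum_{j\ge i}e_j\le\frac{13}2(J+1)\varepsilon+\frac12\sum_{j\ge i}e_j+\mathbb E\sum_h\sum_{j\ge i}w_j(x_h).$$
Rearranging and using $J+1\le2J$ gives the result. ∎

We apply Lemma 7 twice. With $(Q',Q)=(P,\tilde P)$, it shows that $\mathcal N_b$ contains every achievable return distribution. With the models exchanged, it shows that the policies $\pi^f$ nearly attain their optimistic values.

Step 3 turns these guarantees for individual utilities into a mixture whose return distribution is close to the target. Step 4 replenishes the reserve where the rehearsals used it. Consequently, each triple ends only logarithmically many batches. The quota is computed from model episodes because the size of the reserve carries information about its unused outcomes.

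For the lower bound, we embed order $SAH$ bandit arms in an MDP and encode a sign vector in the return distribution of each arm. The objective rewards sign vectors from a random list. Recognizing such an arm takes as many samples, up to a constant, as estimating its distribution.

### 4.4 Previous Regret Results

The closest works are those of Bastani et al. (2022) and Chen et al. (2024), which treat scalar returns. Neither gives matching bounds in $S$. Sharper results are available for objectives that reduce to a one-parameter family of utilities, such as conditional value-at-risk (Wang et al., 2023; Chen, 2026) and optimized certainty equivalents (Wang et al., 2025).

Work on several reward signals has largely concerned their expectations, through convex constraints (Miryoosefi et al., 2019; Yu et al., 2021) or finite families of reward functions (Chen and Zhang, 2026). Wiltzer et al. (2024) study multivariate return distributions for policy evaluation.

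Our proofs use several existing techniques:

- Chaining is due to Dudley (1967). Cesa-Bianchi and Lugosi (1999) and Gaillard and Gerchinovitz (2015) use it with exponential weights.
- Step 3 is a form of Blackwell approachability, applied to RL by Miryoosefi et al. (2019).
- Mandel et al. (2016) simulate episodes from stored transitions without reuse.
- Fictitious transitions to a rewarding state appear in Szita and Lőrincz (2008). Lee and Oh (2025) show that bonuses of order $1/n$ and approximate optimism suffice for minimax regret.
- The union bound over sequences of rounded counts in Lemma 10 is adapted from Zhang et al. (2024).
- The lower bound combines the MDP layout of Domingues et al. (2021) with a soft-covering argument in the style of Wyner (1975).

To our knowledge, Lemma 7, the use of a replenished reserve to control regret, and the characterization in Theorem 4 are new.

## 5 Applications

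### 5.1 Wasserstein-Lipschitz Objectives

The following result allows continuous rewards.

**Corollary 8.** *Consider MDPs with nonnegative reward vectors and returns in $[0,1]^d$, and objectives that are $1$-Lipschitz in $W_1$. Let $K\ge X$, let $m=\infty$ for stochastic rewards and $m=S$ for deterministic rewards, and set*
$$R\doteq\min\{m,K/X\}^{\frac12-\frac1{\max\{d,2\}}}\sqrt{SAHK}.$$
*The minimax regret is $\lesssim(d\log(2XK))^5R$. Under the conditions on $S,A,H$ in Theorem 4, it is also $\gtrsim R$.*

For $d\le2$, this is the risk-neutral rate. For $d\ge3$ and stochastic rewards, no learner has $\sqrt K$ regret uniformly over the class. With deterministic rewards and $K\ge S^2AH$, the rate for $d\ge2$ is $S^{1-1/d}\sqrt{AHK}$.

### 5.2 Total Variation, Kernel and Kolmogorov Metrics

For a feature map $\varphi$ into a Hilbert space, the maximum mean discrepancy (MMD) is the distance between the means of $\varphi$. We scale it so that the largest distance between $\varphi(c)$ and $\varphi(0)$ is one. The Kolmogorov metric is the supremum distance between joint distribution functions.

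**Corollary 9.** *Let $|\mathcal C|\ge2$ and $K\ge X$, with $S,A,H$ as in the lower bound of Theorem 4. For $1$-Lipschitz objectives, up to factors of order $\Lambda^5$, the minimax regret $\mathfrak R_m$ is:*

1. *$\sqrt{\min\{|\mathcal C|,m,K/X\}\,SAHK}$ for total variation;*
2. *$\sqrt{SAHK}$ for any MMD;*
3. *between $\sqrt{SAHK}$ and $\sqrt{d\log|\mathcal C|\cdot SAHK}$ for the Kolmogorov metric.*

### 5.3 Weighted Quantiles

Bastani et al. (2022) consider scalar rewards in $[0,1]$. Their objectives integrate the quantile function against an $L_G$-Lipschitz weighting function, and their Theorem 4.1 gives regret $\tilde O(L_GH^{3/2}S^{3/2}\sqrt{AK})$.

These objectives are $L_G$-Lipschitz in $W_1$. Dividing the rewards by $H$ and applying Corollary 8 with $d=1$ gives $\tilde O(L_GH^{3/2}\sqrt{SAK})$. This removes both of the factors of $\sqrt S$ that they left open.

## 6 Conclusion

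We characterized the minimax regret of optimizing a functional of a multivariate return distribution. The rate is determined by the fat-shattering dimension of the utilities that define continuity, evaluated at sample size $K/(SAH)$. Deterministic rewards truncate this dimension at the number of states.

### 6.1 Open Theoretical Questions

*Are concave objectives easier?* The objective in our lower bound is not concave. Distribution matching and other concave problems may allow a better dependence on $SAH$ in high dimensions.

*What happens with step-independent dynamics?* We expect $K/(SA)$ to replace $K/(SAH)$. Our concentration argument uses the independence of data from different steps, so it does not give this improvement.

*When can the rate be attained efficiently?* The algorithm enumerates covers and maximizes $\rho$ over a polytope. Structured utility classes may allow these steps to be carried out implicitly.

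## Appendix A. Analysis of the Algorithm

### A.1 Probability Space

We use Ville's inequality: a nonnegative supermartingale that starts at one ever exceeds $e^\ell$ with probability at most $e^{-\ell}$.

Let $\chi_1,\chi_2,\dots$ be adapted indicators with conditional means $p_1,p_2,\dots$ Conditionally on the past, $\mathbb Ee^{\chi_t}\le e^{2p_t}$ and $\mathbb Ee^{-\chi_t}\le e^{-p_t/2}$. Hence each of the inequalities
$$\tfrac12\sum_{t\le T}p_t-L\ \le\ \sum_{t\le T}\chi_t\ \le\ 2\sum_{t\le T}p_t+L\tag{4}$$
holds for all $T$ simultaneously with probability at least $1-e^{-L}$.

Let $\mu_b(x)$ be the sum of $o^{\pi_t}(x)$ over all rehearsals before batch $b$, including interrupted ones. The conditional means of the visits to $x$ before batch $b$ sum to $8\mu_b(x)$ for model episodes and to $32\mu_b(x)$ for reserve episodes. By (4), except with probability $2Xe^{-L}$, we always have $n_b(x)\le16\mu_b(x)+L$ and at least $16\mu_b(x)-L$ reserve outcomes at $x$. The algorithm therefore aborts with probability at most $2Xe^{-L}$.

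Represent the environment by two infinite sequences of independent draws from $P_x$ for each triple, all mutually independent. Model episodes read the *model sequences* in order, and reserve episodes read the *reserve sequences* in order.

We define an *ideal run* on the same space and with the same internal randomness. It never aborts, and its rehearsals read the reserve sequences directly, subject to the same quotas. It counts reserve episodes toward $K$ but does not execute them. The two runs select the same targets and policies unless the algorithm aborts. We analyze the ideal run from now on.

For the analysis only, complete each interrupted rehearsal with fresh independent draws from $P$. This defines $G_{T_b}$ and affects no decision. Every transition in the ideal run now uses a previously unread draw. So, given the past, each rehearsal has the law of an episode of $\pi_t$ in $P$, and each model episode has the law of an episode of $\bar\pi_b$.

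### A.2 Concentration

Let $\mathcal D$ be the set of powers of two in $[K]$. Both $|\mathcal D|$ and $J$ are at most $2L$. A *section* of a function $W$ of the augmented state is a function $\phi(r,s')=W(s',c\oplus r)$ for some $c\in\mathcal C$.

**Lemma 10 (Concentration).** *With probability at least $1-4XKJe^{-L}$, there are numbers $\xi_{x,n}\ge0$ with $\sum_x\sum_{n\in\mathcal D}\xi_{x,n}\lesssim XL^3$ for which the following hold. Fix $x=(h,s,a)$ and $n\in\mathcal D$, and write $\hat P=\hat P_{x,n}$ and $P=P_x$.*

1. *If $j\ge1$ and $\phi$ is a section of an increment $\Delta^j_{h+1}$ of the true model, then*
$$|(\hat P-P)\phi|\le\lambda_j\mathrm{Var}_{\hat P}\phi+\frac{512\Gamma}{\varepsilon n}.$$
2. *If $j\ge0$ and $\phi$ is a section of an increment $\Delta^j_{h+1}$ of the optimistic model of any batch, then*
$$|(\hat P-P)\phi|\le\lambda_j\mathrm{Var}_P\phi+\frac{128(\Gamma+4^{-j}\xi_{x,n})}{\varepsilon n}.$$
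3. *If $j_0<J$ and $\phi$ is any function of the outcome with $\|\phi\|\le\beta_{j_0}$, then*
$$|(\hat P-P)\phi|\le\lambda_{j_0}\mathrm{Var}_P\phi+\frac Bn.$$

*Proof.* For $\|\phi\|\le\beta_j$, let $y=\pm\lambda_j(\phi-P\phi)$, so that $|y|\le1/8$. Define
$$\Psi\doteq y-Py^2,\qquad\Psi'\doteq y/2-y^2/4.$$
The inequalities $e^t\le1+t+t^2$ and $e^{t-t^2}\le1+t$, valid for $|t|\le1/2$, give $Pe^\Psi\le1$ and $Pe^{\Psi'}\le1$.

If $n\hat P\Psi\le\ell$ for both signs, then
$$|(\hat P-P)\phi|\le\lambda_j\mathrm{Var}_P\phi+\frac{\ell}{\lambda_jn}.\tag{5}$$
If $n\hat P\Psi'\le\ell$ for both signs, then $E\doteq|(\hat P-P)\phi|$ satisfies
$$E\le\frac{\lambda_j}2(\mathrm{Var}_{\hat P}\phi+E^2)+\frac{2\ell}{\lambda_jn}.$$
Since $\lambda_jE\le1$, it follows that
$$|(\hat P-P)\phi|\le\lambda_j\mathrm{Var}_{\hat P}\phi+\frac{4\ell}{\lambda_jn}.\tag{6}$$

*Levels $j>j_0$ and item 3.* Here $m$ is finite. For a distribution on at most $m$ points,
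$$\mathbb P\big(\mathrm{KL}(\hat P\,\|\,P)>t\big)\le(n+1)^me^{-nt}$$
(Cover and Thomas, 2006, Theorem 11.2.1). So, except with probability $XKe^{-L}$, we have $n\,\mathrm{KL}(\hat P\,\|\,P)\le\bar m+L$ for all $x$ and $n$.

Every function $\Phi$ satisfies $\hat P\Phi\le\log Pe^\Phi+\mathrm{KL}(\hat P\,\|\,P)$. Hence (5) and (6) hold with $\ell=\bar m+L$, simultaneously for all $j$ and all $\|\phi\|\le\beta_j$. For $j>j_0$ we have $4^{-j}(\bar m+L)\le\Gamma$, which gives items 1 and 2 at these levels. Also $4^{-j_0}(\bar m+L)\le4\Gamma$, which gives item 3.

*Item 1 for $j\le j_0$.* For each $x$ there are at most $N_j|\mathcal C|$ sections, and they are deterministic. Apply Markov's inequality to $e^{n\hat P\Psi'}$ with $\ell=\log(N_j|\mathcal C|)+L$, and use (6) and $4^{-j}\ell\le\Gamma$. The total failure probability is at most $2XKJe^{-L}$.

*Item 2 for $j\le j_0$.* Call a map from triples to $\{0\}\cup\mathcal D$ a *profile*. Together with the model sequences, each profile defines an optimistic model. The profiles $\bar n_b$ are coordinatewise nondecreasing in $b$, so they lie in a maximal chain of profiles. A maximal chain has $X|\mathcal D|+1$ elements, and there are at most $X^{X|\mathcal D|}$ such chains.

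Fix a maximal chain and $n\in\mathcal D$. Draw a profile in the chain, a level $j\in\{0,\dots,j_0\}$, an element of $\mathcal F_j$, a stock and a sign, each uniformly. These choices determine a function $\Psi$ at $x$. Let $\Xi_{x,n}$ be the average of $e^{n\hat P\Psi}$ over the choices.

For a fixed profile, the sections at step $h$ depend only on the model sequences of later steps. Given those sequences, the variables $\Xi_{x,n}$ at step $h$ are independent and have mean at most one. Integrating out steps $1,\dots,H$ in this order gives $\mathbb E\prod_x(1+\Xi_{x,n})\le2^X$. So, except with probability $Ke^{-L}$, every chain and every $n$ satisfy
$$\sum_x\log(1+\Xi_{x,n})\le X\log2+X|\mathcal D|\log X+L\lesssim XL^2.$$

Choose a chain containing the profiles of the run, and set
$$\xi_{x,n}\doteq\log(1+\Xi_{x,n})+\log\big(2(J+1)(X|\mathcal D|+1)\big).$$
Then $\sum_{x,n}\xi_{x,n}\lesssim XL^3$. Each term of the average is at most $\Xi_{x,n}$ divided by its weight. Hence $n\hat P\Psi\le\log(N_j|\mathcal C|)+\xi_{x,n}$, and (5) gives item 2. ∎

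### A.3 Planning

Fix a batch, and assume the event of Lemma 10. Write $n=\bar n_b(x)$, let $p(x)\doteq B/(n+B)$ be the escape probability, and set $\xi_{x,0}\doteq0$. For every $W$,
$$(\tilde P-P)W=(1-p)(\hat P-P)W+p\,(W(\top)-PW).\tag{7}$$
The first term is absent when $n=0$. Otherwise, $(1-p)/n=p/B$.

**Lemma 11 (Optimism).** *For every policy $\pi$, we have $\eta^\pi\in\mathcal N_b$.*

*Proof.* Fix $f\in\mathcal F_J$ and apply Lemma 7 with $(Q',Q)=(P,\tilde P)$ and $i=1$. Variance is concave in the distribution, so $(1-p)\mathrm{Var}_{\hat P}\le\mathrm{Var}_{\tilde P}$. By (7) and item 1 of Lemma 10, the hypothesis holds with $w_j=p/J+2^{1-j}p$. These terms sum to at most $3p$.

The level-$0$ increment of $P$ equals $8$ at $\top$ and $0$ elsewhere, so $(P-\tilde P)\Delta^0_{h+1}=-8p$. Also $\mathbb Eg_J\le\tilde V^f$. Thus (2) gives
$$V_1^{P,g_J}(z_1)-\tilde V^f\le26J\varepsilon+(6-8)\,\mathbb E\sum_hp(x_h)\le26J\varepsilon.$$
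Finally, $\eta^\pi f\le V_1^{P,g_J}(z_1)$ by (1). ∎

**Lemma 12 (Accuracy).** *Let*
$$\zeta_b(x)\doteq\frac{30B+342\,\xi_{x,n}/\varepsilon}{n+B},\qquad n=\bar n_b(x).$$
*If $f\in\mathcal F_J$, $\psi\in\mathcal F$ and $\|\psi-f\|\le3\cdot2^{-j_0}$, then*
$$\tilde U(\pi^f,\psi)-\eta^{\pi^f}\psi\le32J\varepsilon+\sum_xo^{\pi^f}(x)\zeta_b(x).$$

*Proof.* Apply Lemma 7 with $(Q',Q)=(\tilde P,P)$ and $i=0$. The last term of (7) is at most $8p$ in absolute value for $j=0$, and at most $2^{1-j}p$ for $j\ge1$. By item 2 of Lemma 10, the hypothesis holds with
$$\sum_{j=0}^Jw_j(x)\le10p+\frac{128\big((J+1)\Gamma+\frac43\xi_{x,n}\big)}{\varepsilon(n+B)}\le\frac{11B+171\,\xi_{x,n}/\varepsilon}{n+B}.$$
Therefore
$$\tilde V^f-\eta^{\pi^f}f\le26J\varepsilon+\sum_xo^{\pi^f}(x)\,\frac{22B+342\,\xi_{x,n}/\varepsilon}{n+B}.\tag{8}$$

Next, let $g\doteq\psi-f$, with $g(\top)\doteq0$. Let $W_h$ be the value function of $\pi^f$ in $\tilde P$ for the payoff $g$. Then $\|W_h\|\le3\cdot2^{-j_0}$ and $W_1(z_1)=\tilde U(\pi^f,\psi)-\tilde V^f$. It remains to bound $W_1(z_1)-\eta^{\pi^f}g$.

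If $j_0=J$, this difference is at most $6\varepsilon$. Otherwise, run $\pi^f$ in $P$. Along the trajectory $W_h=\tilde PW_{h+1}$, so the difference is at most $e\doteq\mathbb E\sum_h|(\tilde P-P)W_{h+1}|$. By (7), item 3 of Lemma 10 and (3),
$$e\le\lambda_{j_0}(\beta_{j_0}^2+2\beta_{j_0}e)+4\,\mathbb E\sum_hp(x_h)\le\frac\varepsilon2+\frac e8+4\,\mathbb E\sum_hp(x_h).$$
In both cases, the difference is at most $6\varepsilon+8\sum_xo^{\pi^f}(x)p(x)$. Adding (8) proves the lemma. ∎

### A.4 Counting Visits

**Lemma 13 (Counts).** *We have $\sum_bT_b\le K$. With probability at least $1-3Xe^{-L}$, the number of batches is $\lesssim XL$, and every batch $b$ and triple $x$ satisfy*
$$\mu_{b+1}(x)\le7(\bar n_b(x)+B).$$

*Proof.* Let $b^*$ be the last batch and $T\doteq\sum_{b<b^*}T_b$. Then $40T\le K-1$. Each uninterrupted rehearsal uses an outcome at step $1$, and the quotas at step $1$ sum to at most $8T$. So $T_{b^*}\le8T+1$, and $\sum_bT_b\le9T+1\le K$.

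Fix $x$ and omit it from the notation. Let $v_b$ count the visits to $x$ in rehearsals before batch $b$, including their completions. By (4), except with probability $3e^{-L}$, every batch satisfies
$$n_b\ge4\mu_b-L,\qquad v_b\le2\mu_b+L,\qquad\mu_{b+1}\le2v_{b+1}+2L.$$
The first two inequalities imply $n_b\ge2v_b-3L$.

Suppose that the last rehearsal of batch $b$ is interrupted at $x$. Then $v_{b+1}\ge v_b+1$. Also $v_{b+1}\ge q_b+1\ge n_b-2L+1$, so
$$v_{b+1}-5L\ge2(v_b-5L)+1.$$
After $5L+i$ such batches, the count is therefore at least $5L+2^i-1$. The count never exceeds $K$, so at most $5L+\log_2K\lesssim L$ batches are interrupted at $x$. Summing over $x$ bounds the number of batches.

Finally, the uninterrupted rehearsals of batch $b$ visit $x$ at most $q_b$ times, and the last rehearsal visits it at most once. Thus
$$v_{b+1}\le v_b+q_b+1\le\tfrac32n_b+\tfrac32L+1.$$
Using $n_b\le2\bar n_b$ and $1\le L\le B$, we get $\mu_{b+1}\le3n_b+5L+2\le7(\bar n_b+B)$. ∎

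### A.5 Approaching the Target

**Lemma 14 (Exponential Weights).** *With probability at least $1-KJe^{-L}$, every batch $b$, level $j\in[j_0]$ and $u\in\mathcal U_j$ satisfy*
$$\sum_{t=1}^{T_b}(\nu_b-\eta^{\pi_t})(u-\bar u_{j,t})\le\varepsilon T_b+\frac{256\Gamma}\varepsilon.$$

*Proof.* Let $\phi_t\doteq u-\bar u_{j,t}$, and split the sum as
$$\sum_t\big(\nu_b\phi_t-\phi_t(G_t)\big)+\sum_t\big(\phi_t(G_t)-\eta^{\pi_t}\phi_t\big).$$

The first sum is the regret of exponential weights on at most $N_j$ experts, with gains bounded by $4\cdot2^{-j}$ in absolute value. The usual potential argument bounds it by
$$\frac{\log N_j}{\lambda_j}+16\cdot4^{-j}\lambda_jT_b=\frac{\log N_j}{\lambda_j}+\frac{\varepsilon T_b}8.$$

The second sum is a martingale, and $\|\phi_t\|\le4\cdot2^{-j}$. Condition on the past at the start of the batch, and apply Hoeffding's lemma and Ville's inequality with parameter $\lambda_j$. Except with probability $e^{-L}/N_j$, the sum is at most
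$$\frac{\log N_j+L}{\lambda_j}+\frac{\varepsilon T_b}{16}.$$
A union bound over $u$, $j$ and at most $K$ batches completes the proof, since $(2\log N_j+L)/\lambda_j\le256\Gamma/\varepsilon$. ∎

### A.6 Proof of Theorem 6

The probability that the algorithm aborts, or that an event in Lemmas 10, 13 or 14 fails, is at most $10XKJe^{-L}\le\delta$. Assume that none of these occurs. Lemma 11 gives $\nu_b\in\mathcal N_b$ and $\rho(\nu_b)\ge\rho^*$.

*One rehearsal.* For each $u\in\mathrm{conv}\,\mathcal U$, some $f\in\mathcal G_t$ is within $\varepsilon$ of $\psi_{t,u}$. For this $f$,
$$\nu_b\psi_{t,u}-\tilde U(\pi^f,\psi_{t,u})\le\nu_bf-\tilde V^f+2\varepsilon\le28J\varepsilon.$$
The left-hand side is affine in $u$. By the minimax theorem for finite games, the minimum in Step 3(b) is at most $28J\varepsilon$.

For all $f\in\mathcal G_t$ and $u\in\mathcal U$, we have
$$\|\psi_{t,u}-f\|\le\varepsilon+\frac{4\cdot2^{-j_0}}{2J}\le3\cdot2^{-j_0}.$$
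So Lemma 12 applies to every component of $\pi_t$. Averaging over the components gives, for all $u\in\mathcal U$,
$$(\nu_b-\eta^{\pi_t})\psi_{t,u}\le60J\varepsilon+\sum_xo^{\pi_t}(x)\zeta_b(x).\tag{9}$$

*One batch.* Every $f\in\mathcal F_J$ can be written as $u+\sum_{j\in[j_0]}u_j$, with $u\in\mathcal U$ and $u_j\in\mathcal U_j$. Hence, for every $t$,
$$f=2J\psi_{t,u}+\sum_{j\in[j_0]}(u_j-\bar u_{j,t}).$$
Apply $\nu_b-\eta^{\pi_t}$ and sum over $t\le T_b$, using (9) and Lemma 14. Passing from $\mathcal F_J$ to $\mathcal F$ costs at most $2\varepsilon T_b$. We obtain
$$T_b\|\nu_b-\eta^{\bar\pi_b}\|_{\mathcal F}\lesssim J^2\varepsilon T_b+B+J\sum_x\big(\mu_{b+1}(x)-\mu_b(x)\big)\zeta_b(x).\tag{10}$$

*All batches.* Fix $x$ and $n\in\{0\}\cup\mathcal D$, and consider the batches with $\bar n_b(x)=n$. By Lemma 13, applied to the last of them, their increments of $\mu(x)$ sum to at most $7(n+B)$. Therefore
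$$\sum_b\sum_x\big(\mu_{b+1}(x)-\mu_b(x)\big)\zeta_b(x)\lesssim\sum_{x,n}\Big(B+\frac{\xi_{x,n}}\varepsilon\Big)\lesssim XLB+\frac{XL^3}\varepsilon\lesssim\frac{XL^2\Gamma}\varepsilon.$$
Now sum (10), using $\sum_bT_b\le K$, the bound on the number of batches and $J\le2L$. Batch $b$ contains at most $40T_b$ episodes, so the theorem follows. ∎

## Appendix B. Proof of the Lower Bound

### B.1 Return Distributions That Are Hard to Distinguish

**Lemma 15 (Interpolation).** *If $y_1,\dots,y_D$ are $\gamma$-shattered, then for every $\tau\in\{\pm1\}^D$ some $f_\tau\in\mathcal F$ satisfies $f_\tau(y_i)=\gamma\tau_i$ for all $i$.*

*Proof.* Take half the difference of the functions that witness the patterns $\sigma$ and $-\sigma$. This gives $g_\sigma\in\mathcal F$ with $\sigma_ig_\sigma(y_i)\ge\gamma$. For any $w\in\mathbb R^D$, choosing $\sigma$ to be its sign pattern gives $\sum_iw_ig_\sigma(y_i)\ge\gamma\|w\|_1$. By the separation theorem, the convex hull of the vectors $(g_\sigma(y_i))_i$ contains $[-\gamma,\gamma]^D$. ∎

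In particular, no $y_i$ is zero. For $\alpha\in(0,1]$ and $\sigma\in[-1,1]^D$, define $\nu_\sigma$ to put mass $(1+\alpha\sigma_i)/(2D)$ on each $y_i$ and the remaining mass on $0$. Then
$$(\nu_\sigma-\nu_0)f_\tau=\frac{\alpha\gamma}{2D}\langle\sigma,\tau\rangle,\qquad\chi^2(\nu_\sigma\,\|\,\nu_0)\le\alpha^2.\tag{11}$$

**Lemma 16 (Two Lists).** *Let $n\ge0$ be an integer with $n\alpha^2\le2^{-14}D$. There are nonempty lists $\Sigma_0,\Sigma_1$ of vectors in $\{\pm1\}^D$ such that:*

1. *$\langle\sigma,\tau\rangle\le D/2$ for all $\sigma\in\Sigma_0$ and $\tau\in\Sigma_1$;*
2. *the averages of $\nu_\sigma^{\otimes n}$ over the two lists are within total variation distance $1/4$.*

*Proof.* By (11), the density of $\nu_\sigma^{\otimes n}$ with respect to $\nu_0^{\otimes n}$ has second moment at most $e^{n\alpha^2}$.

If $D<512$, take the all-minus and all-plus vectors as one-element lists. Then $n\alpha^2\le1/32$. By the triangle and Cauchy–Schwarz inequalities, the distance is at most $\sqrt{e^{1/32}-1}<1/4$.

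If $D\ge512$, fill each list with $N=\lfloor e^{D/32}\rfloor$ independent uniform vectors. By Hoeffding's inequality, item 1 fails with probability at most $N^2e^{-D/8}\le e^{-32}$.

The difference between the two mixture densities is an average of $N$ independent centered terms. By the Cauchy–Schwarz inequality, the expected total variation distance is at most
$$\frac12\sqrt{\frac{2e^{n\alpha^2}}N}\le e^{-D/128}\le e^{-4}.$$
So item 2 fails with probability at most $4e^{-4}$. Both items hold with positive probability. ∎

### B.2 Proof of the Lower Bound in Theorem 4

Choose $\gamma$ attaining at least half of the supremum that defines $\theta_m(K/X)$. Let $D=\mathrm{fat}_\gamma$ if $m=\infty$, and $D=\min\{\mathrm{fat}_\gamma,\lfloor S/4\rfloor\}$ if $m=S$. Fix $D$ points that are $\gamma$-shattered.

*The MDPs.* Let $l\ge1$ be the largest integer with $2^{l+2}\le S$. We use an initial waiting state, a binary tree of depth $l$ and an absorbing state.

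In the waiting state, the first action stays there if $h<H-l-2$. In all other cases, the agent moves to the root. At internal nodes, the first action moves left and the others move right. These transitions have zero reward, as do those of the absorbing state.

Every episode therefore reaches exactly one *arm*, meaning a triple $(h,s,a)$ with $s$ a leaf and $l+2\le h\le H-1$. Since $H\ge2(l+2)$ and $2^l>S/8$, the number of arms satisfies
$$M=(H-l-2)2^lA\ge\max\{X/16,\,12\}.$$

Each arm has a sign vector $\sigma$ and produces a return with distribution $\nu_\sigma$:

- If $m=\infty$, the arm pays a reward drawn from $\nu_\sigma$ and moves to the absorbing state.
- If $m=S$, we add $D$ states, of which the $i$-th pays $y_i$ and moves to the absorbing state. The arm pays zero. It moves to the $i$-th of these states with probability $\nu_\sigma(y_i)$, and otherwise to the absorbing state.

Both constructions are $\mathcal C$-valued and use at most $3S/4+1\le S$ states. In the second, the reward function is deterministic and does not depend on the sign vectors.

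*The objective.* Let
$$n\doteq\Big\lfloor\frac{4K}M\Big\rfloor\le\frac K3,\qquad\alpha^2\doteq\min\Big\{1,\frac{2^{-16}DM}K\Big\},\qquad\kappa\doteq\frac{\alpha\gamma}4.$$
Then $\kappa\gtrsim\theta_m(K/X)$, and Lemma 16 provides lists $\Sigma_0,\Sigma_1$. Define
$$\rho_0(\nu)\doteq\max_{\tau\in\Sigma_1}(\nu-\nu_0)f_\tau,\qquad\rho(\nu)\doteq\omega(\kappa)\min\Big\{1,\max\Big\{\frac{\rho_0(\nu)}\kappa-1,\,0\Big\}\Big\}.$$
The function $\rho_0$ is convex and $1$-Lipschitz. Since $\omega(\kappa)\min\{1,t/\kappa\}\le\omega(t)$ for all $t\ge0$, the objective $\rho$ has modulus $\omega$.

Suppose that arm $i$ has its vector in $\Sigma_1$ and all other arms have theirs in $\Sigma_0$. By (11), $\rho_0$ equals $2\kappa$ at arm $i$ and is at most $\kappa$ at the others. So $\rho^*=\omega(\kappa)$. A policy that reaches arm $i$ with probability $w$ has $\rho_0\le(1+w)\kappa$ by convexity, and hence $\rho\le w\,\omega(\kappa)$. If $Z_i$ is the number of episodes that reach arm $i$, then
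$$\mathbb E\,\mathrm{Reg}\ge\omega(\kappa)\,\mathbb E(K-Z_i).\tag{12}$$

*Indistinguishability.* Fix a learner. Under $\mathbb P_0$, draw the vectors of all arms independently and uniformly from $\Sigma_0$. Under $\mathbb P_i$, draw the vector of arm $i$ from $\Sigma_1$ instead. Choose $i$ with $\mathbb E_0Z_i\le K/M$. Markov's inequality gives $\mathbb P_0(Z_i\le n)\ge3/4$.

Generate the outcomes of each arm in advance. The event $\{Z_i\le n\}$ is determined by the learner's randomness, the outcomes of the other arms, and the first $n$ outcomes of arm $i$. These three components are independent, and only the last has a different law under $\mathbb P_i$. Lemma 16 therefore gives $\mathbb P_i(Z_i\le n)\ge1/2$.

By (12),
$$\mathbb E_i\,\mathrm{Reg}\ge\frac K3\,\omega(\kappa)\gtrsim K\,\omega(\theta_m(K/X)),$$
where the last step uses the concavity of $\omega$. Some MDP in the support of $\mathbb P_i$ has at least this expected regret. ∎

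## Appendix C. Remaining Proofs

We use the following covering bound.

**Theorem 17 (Alon et al., 1997; see Anthony and Bartlett, 1999, Theorem 12.8).** *For $0<\gamma\le1$, every class $\mathcal F\subset[-1,1]^{\mathcal C}$ contains a $\gamma$-cover in the supremum norm whose size $N$ satisfies*
$$\log N\lesssim(1+\mathrm{fat}_{\gamma/8})\log^2(2|\mathcal C|/\gamma).$$

Suppose that $\theta\doteq\theta_m(n)<1/32$, so that $n\theta^2\ge1$. Choose $\varepsilon=2^{-J}\in(8\theta,16\theta]$. For $j\in[J]$, the scale $\gamma=2^{-j}/8$ exceeds $\theta$. At this scale, the minimum in Definition 3 must therefore be smaller than $n$, and so $\gamma^2\min\{\mathrm{fat}_\gamma,m\}\le n\theta^2$. It follows that
$$4^{-j}\big(1+\min\{\mathrm{fat}_{2^{-j}/8},\,m\}\big)\le65\,n\theta^2.\tag{13}$$

**Proof of the upper bound in Theorem 4.** The argument applies to any update $\oplus$. Let $n=K/X$, and recall that $\omega(at)\le a\,\omega(t)$ for $a\ge1$. The regret never exceeds $K\omega(2)$, which settles the case $\theta\ge1/32$.

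Otherwise, run the algorithm with the $\varepsilon$ above and $\delta=1/K$. Since $\varepsilon\ge K^{-1/2}$, we have $L\lesssim\Lambda$. Theorem 17 and (13) give $\Gamma\lesssim\Lambda^2n\theta^2$. The bound in Theorem 6 is then $\lesssim\Lambda^5K\theta$. On the event of that theorem, Jensen's inequality gives
$$\mathrm{Reg}\le\sum_k\omega\big(\|\nu^{(k)}-\eta^{\pi^{(k)}}\|_{\mathcal F}\big)\lesssim\Lambda^5K\omega(\theta).$$
The complementary event adds at most $\omega(2)\le2\sqrt K\,\omega(\theta)$ to the expectation. ∎

**Proof of Proposition 5.** The upper bound is immediate if $\theta=\theta_\infty(n)\ge1/32$. Otherwise, choose $\varepsilon$ as above and decompose each element of $\mathcal F_J$ along its ancestors. The maximal inequality for sub-Gaussian variables gives
$$\mathbb E\|\hat\nu_n-\nu\|_{\mathcal F}\le2\varepsilon+\sum_{j=1}^J\mathbb E\max_{u\in\mathcal U_j}(\hat\nu_n-\nu)u\lesssim\varepsilon+\sum_{j=1}^J2^{-j}\sqrt{\frac{\log N_j}n}.$$
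By Theorem 17 and (13), each term is $\lesssim\theta\log(2|\mathcal C|n)$. The bound follows because $J\lesssim\log(2n)$.

For the lower bound, fix $\gamma$ and take $\nu=\nu_0$ from Appendix B, with $D=\min\{\mathrm{fat}_\gamma,n\}$. By Lemma 15,
$$\|\hat\nu_n-\nu\|_{\mathcal F}\ge\gamma\sum_i|\hat\nu_n(y_i)-\nu(y_i)|.$$
The count of each $y_i$ is binomial with variance $v\ge n/(4D)\ge1/4$. Its fourth central moment is at most $3v^2+v\le7v^2$. By Hölder's inequality, its mean absolute deviation is at least $\sqrt{v/7}$. The expected distance is thus $\gtrsim\gamma\sqrt{D/n}$. ∎

**Proof of Corollary 8.** Let $n=K/X$ and $u=\min\{m,n\}\ge1$.

For the upper bound, let $\mathcal C$ be the grid with spacing $1/(HK)$. Let $\oplus$ add, clip to $[0,1]^d$ and round down. Under every policy, the final stock is within $1/K$ of the return, so rounding changes the regret by at most $2$.

By Lemma 15, $\gamma$-shattered points are at least $2\gamma$ apart. Hence $\mathrm{fat}_\gamma\le(1+\frac1{2\gamma})^d\le(2/\gamma)^d$. For $d\ge2$, this gives $\gamma^2\min\{\mathrm{fat}_\gamma,u\}\le4u^{1-2/d}$. For $d=1$, it gives $\gamma^2\mathrm{fat}_\gamma\le2$. So $K\theta_m(n)\le2R$, and the upper bound proved above applies with $\Lambda\lesssim d\log(2XK)$.

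For the lower bound, use the grid with spacing $1/k$, where $k=\lceil u^{1/d}\rceil$. It has at least $k^d\ge u$ nonzero points, and they are $\frac1{2k}$-shattered. Hence $\theta_m(n)\ge\frac14u^{1/2-1/d}n^{-1/2}$. Together with $\theta_m(n)\ge n^{-1/2}$, this gives $K\theta_m(n)\ge R/4$. Extend each $f_\tau$ in Appendix B to a $1$-Lipschitz function on the cube. The objective constructed there is then $1$-Lipschitz on all of $\Delta([0,1]^d)$. ∎

**Proof of Corollary 9.** For total variation, let $\mathcal F$ contain all $f$ with $f(0)=0$ and $\|f\|\le1$. Its metric is within a factor of two of total variation, and $\mathrm{fat}_\gamma=|\mathcal C|-1$ for $\gamma\le1$.

For the other metrics, suppose that $D$ points are $\gamma$-shattered. With uniform random signs $\sigma_i$, Lemma 15 gives
$$\gamma D\le\mathbb E\max_{f\in\mathcal F}\sum_i\sigma_if(y_i).$$

For MMD, $\mathcal F$ consists of the functions $\langle w,\varphi(\cdot)-\varphi(0)\rangle$ with $w$ in the unit ball. The right-hand side is at most $\sqrt D$, so $\gamma^2\mathrm{fat}_\gamma\le1$.

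For the Kolmogorov metric, $\mathcal F$ is the convex hull of the functions $\pm(\mathbb I(c\le y)-\mathbb I(0\le y))$ with $y\in\mathbb R^d$. There are at most $N=2(|\mathcal C|+1)^d$ of these. The right-hand side is at most $\sqrt{2D\log N}$, so $\gamma^2\mathrm{fat}_\gamma\lesssim d\log|\mathcal C|$.

All three claims now follow from Theorem 4 and $\theta_m(n)\ge n^{-1/2}$. ∎

## Appendix D. Summary of Guarantees

The table lists the minimax regret for $1$-Lipschitz objectives. We take $K\ge SAH$ and $d$ fixed, and omit logarithmic factors. The Wasserstein rows allow continuous rewards. The other rows concern a finite set $\mathcal C$ of returns.

| Metric | Stochastic rewards | Deterministic rewards |
|---|---|---|
| Any utility class | $K\theta_\infty(K/(SAH))$ | $K\theta_S(K/(SAH))$ |
| Wasserstein, $d\le2$ | $\sqrt{SAHK}$ | $\sqrt{SAHK}$ |
| Wasserstein, $d\ge3$ | $(SAH)^{1/d}K^{1-1/d}$ | $\min\{(SAH)^{1/d}K^{1-1/d},\,S^{1-1/d}\sqrt{AHK}\}$ |
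| MMD or Kolmogorov | $\sqrt{SAHK}$ | $\sqrt{SAHK}$ |
| Total variation | $\min\{K,\sqrt{\lvert\mathcal C\rvert SAHK}\}$ | $\min\{K,\sqrt{\min\{\lvert\mathcal C\rvert,S\}\,SAHK}\}$ |
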